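\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\Ncal}{N_{\mathrm{cal}}}
\newcommand{\ufb}{u^{\mathrm{fb}}}

\title{Sharp Mission-Risk Bounds for Contracting Systems Under Gaussian Noise and Bounded Maneuvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an online controller can change the probability that a contracting system fails during a mission of $N$ steps. In the contraction metric, the nominal loop contracts with factor $\rho<1$, the process noise is Gaussian with standard deviation at least $\sigma$ in every direction, and the controller displaces each step by at most $r$ in any causal way. For arbitrary failure sets in any dimension, we prove that the nominal risk $P_0$ and the controlled risk $P_a$ satisfy $|\Phi^{-1}(P_a/N)-\Phi^{-1}(P_0/N)|\leq\nu$, where $\Phi$ is the normal distribution function and $\nu=(r/\sigma)\sqrt{(1+\rho)/(1-\rho)}$. For fixed $\rho$, $r$, and noise levels, we also find the exact worst case in both directions as $N\to\infty$. As an application, at fixed risk and confidence, $O(e^{\nu\sqrt{2\log N}})$ nominal missions suffice to test a model-error budget for all controllers with a given bound on the residual input, including those that react to constraints unknown during calibration. If only the norm of the model error can be evaluated and the dimension is at least $\log^4N$, no adaptive procedure saves more than a constant factor of the evaluations in the worst case.
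\end{abstract}

\section{Introduction}
\label{sec:introduction}

Rovers, landers, and aerial robots are tested before a mission, but the obstacles that they must avoid often appear only during it. The closed loop that is flown therefore differs from the one that was tested. Contraction-certified sampling-based model predictive control (CS-MPC), introduced by Nakka~\cite{nakka2026}, makes this difference explicit. A contracting tracking feedback is designed offline, and a sampler and a barrier filter add an online residual input, which can be clipped to a ball. The safety guarantee of CS-MPC assumes a prediction-error region with conditional coverage along the executed trajectory. The implemented region is calibrated offline and has marginal coverage, which \cite[Remark~1]{nakka2026} treats as an approximation. Calibration on the executed trajectories is not possible, since these depend on constraints that are not yet known. This raises a basic question: if the mission risk of the contracting loop is known, how different can the risk be under an arbitrary bounded maneuver?

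In this work, we answer this question for nondegenerate Gaussian noise. Let $P_0$ and $P_a$ be the probabilities of entering a failure set within $N$ steps without and with the maneuver. We show that
\begin{equation}
    \left|\Phi^{-1}\!\Bigl(\frac{P_a}{N}\Bigr)-\Phi^{-1}\!\Bigl(\frac{P_0}{N}\Bigr)\right|
    \leq\nu:=\frac{r}{\sigma}\sqrt{\frac{1+\rho}{1-\rho}},
    \label{eq:headline}
\end{equation}
where $\rho$ is the contraction factor, $r$ bounds the displacement per step, and $\sigma$ is the smallest noise level. In particular,
\begin{equation}
    P_a\leq P_0\exp\!\bigl(\nu\sqrt{2\log(N/P_0)}\bigr).
    \label{eq:readable}
\end{equation}
The laws of the two trajectories can become nearly singular as $N$ grows, and yet the factor in~\eqref{eq:readable} grows more slowly than any power of $N/P_0$.

Our results, all for contracting loops with nondegenerate Gaussian noise, are the following.
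\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
    \item We prove~\eqref{eq:headline} for every $N$, every dimension, all time-varying Borel failure sets, and all causal maneuvers of size $r$ (Theorem~\ref{thm:main}). One side limits the harm done by a maneuver, and the other limits the benefit of any safety filter of the same size.
    \item We compute the exact worst case on long missions, with the other constants fixed (Theorem~\ref{thm:exact}). When~\eqref{eq:headline} bounds either risk by $\Lambda$, its largest possible value tends to $1-e^{-\Lambda}$.
    \item We give an offline calibration of the CS-MPC execution layer that is valid simultaneously for all controllers with a given residual bound (Theorem~\ref{thm:calibration}). It needs neither conditional coverage nor continuity of the model error.
    \item We prove matching worst-case lower bounds as $N\to\infty$ for procedures that evaluate only the norm of the model error (Theorem~\ref{thm:lower}). At risk level $0.05$, the number of nominal missions is optimal to within $3\%$. In dimension at least $\log^4N$, adaptive selection of the test states saves at most a constant factor.
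\end{enumerate}

\subsection{Related Work}
Contraction theory~\cite{lohmiller1998} bounds the distance between trajectories, and its stochastic versions bound the probability of leaving a tube~\cite{pham2019}. Such estimates compare the controlled risk of a set with the nominal risk of its enlargement by $r/(1-\rho)$. For thin or scattered sets, the enlargement can be the whole space. We compare the two risks of the same set.

Change-of-measure bounds apply to arbitrary events. They include the R\'enyi bounds of~\cite{atar2015}, Gaussian composition~\cite{dong2022}, and policy smoothing~\cite{kumar2022}. Applied to the whole trajectory, the last two give $|\Phi^{-1}(P_a)-\Phi^{-1}(P_0)|\leq r\sqrt N/\sigma$, so that $P_0$ must be exponentially small in $N$ to certify a fixed $P_a$. For the state at a \emph{single} time, contraction removes the dependence on $N$. This is known from Harnack inequalities~\cite{arnaudon2006} and from privacy amplification by iteration~\cite{feldman2018}. The closest earlier result is that of Bok, Su, and Altschuler~\cite{bok2024}, who obtain the sharp single-time constant $\nu$. Lemmas~\ref{lem:shift} and~\ref{lem:window} below adapt~\cite{dong2022} and~\cite{bok2024}, and we do not claim them as new. A union bound over the single-time result involves the expected number of nominal visits to the failure sets, which can be as large as $NP_0$. We replace this number by $P_0$, without loss in the constant, by switching off the maneuver at the first failure and decomposing at the last one. Last-exit decompositions are classical in potential theory~\cite{chung1973}, and the failure episodes of Section~\ref{ssec:exact} follow O'Brien's treatment of extremes~\cite{obrien1987}. We are not aware of an earlier comparison of the form~\eqref{eq:headline}.

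Conformal calibration under distribution shift is possible when a divergence bound is given~\cite{cauchois2024} or when the deployed policy is known and can be reweighted~\cite{mittal2026}. In control, it has been combined with contraction for a fixed distribution of references~\cite{dsilva2026}, with scores that are maximized over all feasible input sequences~\cite{natraj2026}, and with margins derived from the sensitivity of the score to policy changes~\cite{mirzaee2025,mirzaee2026}. We evaluate the score only along nominal trajectories, allow it to be discontinuous, and do not need to know the deployed policy.

\subsubsection*{Organization} Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:prelim} collects the assumptions and the known tools. Section~\ref{sec:main} proves the risk comparison and its sharpness. Section~\ref{sec:calibration} treats calibration, Section~\ref{sec:numerical} evaluates the bounds, and Section~\ref{sec:conclusion} concludes.

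\section{Problem Description}
\label{sec:problem}
In this section, we define the two closed loops and their risks. As in~\cite{nakka2026}, the plant is
\begin{equation}
    x_{k+1}=f(x_k,u_k)+d_k(x_k,u_k;\vartheta)+w_k,
    \label{eq:plant}
\end{equation}
with $x_k\in\R^n$ and a given $x_0$. The term $d_k$ collects the model and actuator errors, the parameter $\vartheta$ is drawn once per mission, and $w_k$ is the process noise. Let $\ufb_k$ be the tracking feedback and $F_k(x):=f(x,\ufb_k(x))$. Under any controller,
\begin{equation}
    x_{k+1}=F_k(x_k)+a_k+w_k,
    \label{eq:controlled}
\end{equation}
where $a_k:=f(x_k,u_k)-F_k(x_k)+d_k$. We call $\{a_k\}$ the \emph{maneuver}, noting that it includes the model error. The \emph{nominal loop} is
\begin{equation}
    \xt_{k+1}=F_k(\xt_k)+w_k,\qquad \xt_0=x_0.
    \label{eq:nominal}
\end{equation}

The failure sets $\A_1,\ldots,\A_N\subseteq\R^n$ are arbitrary Borel sets. They can describe obstacles, the exterior of a certified domain, or the states at which a model-error bound is wrong. Let $\tau:=\min\{k\geq1\mid x_k\in\A_k\}$, with $\tau=\infty$ if there is no such $k\leq N$. The mission risk is $P_a:=\Pr(\tau\leq N)$, and $P_0$ is the same quantity for~\eqref{eq:nominal}. For metrics $M_k\succ0$, we write $\|z\|_k:=(z^\top M_kz)^{1/2}$, and $|z|$ is the Euclidean norm.

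\begin{definition}[Maneuver of size $r$]
\label{def:maneuver}
Let $\G_k$ be the information generated by $\vartheta$, the past noise, and everything the controller has observed or sampled up to its choice of $u_k$. A maneuver has size $r$ if each $a_k$ is $\G_k$-measurable and $\|a_k\|_{k+1}\leq r$ on $\{k<\tau\}$.
\end{definition}

The definition allows randomization, warm starts, discontinuous fallbacks, and full knowledge of the failure sets.

\begin{problem}[Mission risk under bounded maneuvers]
\label{prob:main}
(i) Given $P_0$, bound $P_a$ sharply over all contracting loops, failure sets, and maneuvers of size $r$. (ii) Determine how much offline data is needed to bound $d_k$ along the trajectory of every controller with a bounded residual input.
\end{problem}

\section{Preliminaries}
\label{sec:prelim}
In this section, we state the standing assumptions and compare the two loops over one window of time.

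\subsection{Contraction and Noise}
\begin{assumption}[Contraction]
\label{ass:contraction}
There is $\rho\in(0,1)$ with $\|F_k(x)-F_k(y)\|_{k+1}\leq\rho\|x-y\|_k$ for all $x,y$ and $k$.
\end{assumption}

\begin{assumption}[Nondegenerate Gaussian noise]
\label{ass:noise}
The noise $w_k\sim\mathcal N(0,W)$ is independent of $\G_k$, and $\sigma^2I\preceq M_k^{1/2}WM_k^{1/2}\preceq\bar\sigma^2I$ for all $k$, where $\sigma>0$.
\end{assumption}

Assumption~\ref{ass:noise} gives $|W^{-1/2}b|\leq\|b\|_k/\sigma$ and $\|W^{1/2}z\|_k\leq\bar\sigma|z|$. The constant $\bar\sigma$ is used only in Section~\ref{ssec:exact}.

\begin{remark}[Local certificates suffice]
\label{rem:local}
The risks $P_0$ and $P_a$ do not depend on the values of $F_k$ on $\A_k$. By Kirszbraun's theorem, a $\rho$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $\rho$-Lipschitz extension to the whole space. For statements about the two risks, contraction is therefore needed only outside $\A_k$. In particular, a certificate with factor $\beta$ on a convex domain~\cite[Proposition~1]{nakka2026} gives $\rho=\sqrt\beta$ when leaving the domain counts as a failure.
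\end{remark}

Replacing $a_k$ by zero for $k\geq\tau$ preserves causality and does not change $\tau$. \emph{In all proofs, we make this replacement.} Thus $\|a_k\|_{k+1}\leq r$ always, and the state follows the nominal dynamics from the first failure onward.

\subsection{Gaussian Shifts}
Let $\Phi$ be the standard normal distribution function, let $\bar\Phi:=1-\Phi$, and define
\begin{equation}
    g_\mu(p):=\Phi\bigl(\Phi^{-1}(p)+\mu\bigr),\qquad p\in[0,1].
\end{equation}
Let $\mu\geq0$. The derivative of $g_\mu$ is $\exp(-\mu\Phi^{-1}(p)-\mu^2/2)$, so $g_\mu$ is an increasing concave bijection of $[0,1]$. Its inverse is the convex function $g_{-\mu}(p)=1-g_\mu(1-p)$. Concavity and the Cauchy--Schwarz inequality give
\begin{equation}
    |g_{\pm\mu}(p)-g_{\pm\mu}(q)|\leq g_\mu(|p-q|)\leq e^{\mu^2/2}\sqrt{|p-q|}.
    \label{eq:modulus}
\end{equation}
The tail estimate $\bar\Phi(c)\sim\Phi'(c)/c$ gives, as $p\to0$,
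\begin{equation}
    g_{\pm\mu}(p)\sim p\exp\!\bigl(\pm\mu\sqrt{2\log(1/p)}-\mu^2/2\bigr).
    \label{eq:asymptotic}
\end{equation}
By the Neyman--Pearson lemma, a set of standard Gaussian measure $p$ has measure at most $g_\mu(p)$ after a shift of the mean of length $\mu$. The next lemma is the adaptive form of this fact.

\begin{lemma}[Adaptive shifts, cf.~\cite{dong2022,kumar2022}]
\label{lem:shift}
For $i\leq j<t$, let $b_j$ be $\G_j$-measurable with $|W^{-1/2}b_j|\leq c_j$, where the constants $c_j$ satisfy $\sum_jc_j^2\leq\mu^2$. Let $\phi$ be a Borel function with values in $[0,1]$, and let $\bar\phi:=\E[\phi(x_i,(w_j)_j)\mid\G_i]$. Then
\begin{equation*}
    g_{-\mu}(\bar\phi)\leq\E[\phi(x_i,(w_j+b_j)_j)\mid\G_i]\leq g_\mu(\bar\phi).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\psi:\R^n\to[0,1]$, $\lambda\geq0$, and $|W^{-1/2}b|\leq c$. Let $w\sim\mathcal N(0,W)$ and $Z\sim\mathcal N(0,1)$ be independent. The set $\{(v,z)\mid z\leq\Phi^{-1}(\psi(v))\}$ contains $(w,Z)$ with probability $\E\psi(w)$, and it contains $(w+b,Z-\lambda)$ with probability $\E g_\lambda(\psi(w+b))$. The Neyman--Pearson lemma gives
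\begin{equation}
    \E g_\lambda(\psi(w+b))\leq g_{\sqrt{\lambda^2+c^2}}(\E\psi(w)).
    \label{eq:one-step}
\end{equation}
Let $\phi_j$ be $\phi$ with the arguments of index $j$ and later integrated against the noise law, and with the earlier ones set to $w_l+b_l$. Let $\mu_j^2:=\sum_{l\geq j}c_l^2$. By~\eqref{eq:one-step}, $g_{\mu_j}(\phi_j)$ is a supermartingale for $i\leq j\leq t$, which is the upper bound. Applying it to $1-\phi$ gives the lower bound.
\end{IEEEproof}

For a window length $\ell\geq1$, define
\begin{equation}
    \nu_\ell:=\frac r\sigma\sqrt{\frac{1+\rho}{1-\rho}+\ell-1},\qquad\text{so that }\nu_1=\nu.
\end{equation}

\begin{lemma}[One window, cf.~\cite{bok2024}]
\label{lem:window}
Let $0\leq i<k\leq N-\ell+1$ and $\phi:(\R^n)^\ell\to[0,1]$. Let $\psi(y)$ be the mean of $\phi(\xt_k,\ldots,\xt_{k+\ell-1})$ for the nominal loop started from $y$ at time $i$. For every maneuver of size $r$,
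\begin{equation*}
    g_{-\nu_\ell}(\psi(x_i))\leq\E[\phi(x_k,\ldots,x_{k+\ell-1})\mid\G_i]\leq g_{\nu_\ell}(\psi(x_i)).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For $j<k$, set
\begin{equation*}
    z_j:=r\,\frac{1-\rho^{k-j}}{1-\rho},\qquad\gamma_j:=r(1+\rho)\rho^{k-1-j},
\end{equation*}
and for $j\geq k$, set $z_j:=0$ and $\gamma_j:=r$. Then $z_{j+1}=\rho z_j+r-\gamma_j\geq0$ for all $j$. Define $y_i:=x_i$ and $y_{j+1}:=F_j(y_j)+b_j+w_j$, where $b_j$ is the vector
\begin{equation*}
    v_j:=F_j(x_j)+a_j-F_j(y_j)
\end{equation*}
scaled down, if necessary, to $\|b_j\|_{j+1}=\gamma_j$. The vector $b_j$ is $\G_j$-measurable, and $x_{j+1}-y_{j+1}=v_j-b_j$. If $\|x_j-y_j\|_j\leq z_j$, then $\|v_j\|_{j+1}\leq\rho z_j+r$, so $\|x_{j+1}-y_{j+1}\|_{j+1}\leq z_{j+1}$. By induction, $y_j=x_j$ for $j\geq k$. The sequence $y$ is the nominal loop driven by $w_j+b_j$, and $\sum_{j=i}^{k+\ell-2}\gamma_j^2\leq\sigma^2\nu_\ell^2$. Lemma~\ref{lem:shift} with $c_j=\gamma_j/\sigma$ completes the proof.
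\end{IEEEproof}

\section{Main Results: Comparison of Mission Risks}
\label{sec:main}
In this section, we solve part~(i) of Problem~\ref{prob:main}. We first prove a bound for every mission length, and we then compute the worst case for long missions.

\subsection{Finite-Mission Bound}
Failure depends on the whole trajectory, whereas Lemma~\ref{lem:window} is useful only for short windows. The proof below writes both risks exactly as sums of expectations of the same window functions.

\begin{theorem}[Mission-risk comparison]
\label{thm:main}
Suppose Assumptions~\ref{ass:contraction} and~\ref{ass:noise} hold. Let $1\leq\ell\leq N$ and $K:=\lceil N/\ell\rceil$. For all Borel failure sets and every maneuver of size $r$,
\begin{equation}
    K\,g_{-\nu_\ell}(P_0/K)\leq P_a\leq K\,g_{\nu_\ell}(P_0/K).
    \label{eq:main}
\end{equation}
In particular,~\eqref{eq:headline} and~\eqref{eq:readable} hold. The bounds remain true if $F_k$ and $\A_k$ depend measurably on $\vartheta$ and both risks are averaged over $\vartheta$.
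\end{theorem}
\begin{IEEEproof}
Partition $\{1,\ldots,N\}$ into $K$ intervals of length at most $\ell$. Let $V_t(y)$ be the probability that the nominal loop started from $y$ at time $t$ avoids $\A_{t+1},\ldots,\A_N$, with $V_N:=1$. For an interval $I$ with last element $t$, define
\begin{equation*}
    e_I\bigl((x_k)_{k\in I}\bigr):=\mathbf 1\{x_k\in\A_k\text{ for some }k\in I\}\,V_t(x_t).
\end{equation*}
When the indicator is one, $\tau\leq t$, so the maneuver has been switched off and the state follows the nominal dynamics from time $t$. Hence $e_I$ is the conditional probability, given $\G_t$, that the \emph{last} visit to the failure sets occurs in $I$. A mission fails exactly when it has a last visit, and the same reasoning applies to the nominal loop. Therefore,
\begin{equation*}
    P_a=\sum_I\E\,e_I\bigl((x_k)_{k\in I}\bigr),\qquad P_0=\sum_Ip_I,
\end{equation*}
where $p_I:=\E\,e_I((\xt_k)_{k\in I})$. Lemma~\ref{lem:window} with $i=0$ gives
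\begin{equation*}
    \sum_Ig_{-\nu_\ell}(p_I)\leq P_a\leq\sum_Ig_{\nu_\ell}(p_I),
\end{equation*}
and Jensen's inequality gives~\eqref{eq:main}. For random $\vartheta$, we apply~\eqref{eq:main} conditionally and use Jensen's inequality again.

The case $\ell=1$ is~\eqref{eq:headline}. For~\eqref{eq:readable}, let $p=\Phi(z)$ and $Z\sim\mathcal N(0,1)$. Since $\log\Phi$ is concave, $g_\nu(p)\leq pe^{\nu m}$ with $m:=\Phi'(z)/p=\E[-Z\mid Z\leq z]$. Jensen's inequality gives $e^{m^2}\leq\E[e^{-mZ}\mid Z\leq z]\leq e^{m^2/2}/p$, so $m\leq\sqrt{2\log(1/p)}$.
\end{IEEEproof}

The lower bound is a necessary condition on any execution layer, whatever its sample budget or backup policy.

\begin{corollary}[Authority needed for safety]
\label{cor:authority}
If a maneuver of size $r$ attains $P_a\leq\delta<P_0$, then
\begin{equation*}
    r\geq\sigma\sqrt{\frac{1-\rho}{1+\rho}}\,\bigl(\Phi^{-1}(P_0/N)-\Phi^{-1}(\delta/N)\bigr).
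\end{equation*}
\end{corollary}

\begin{remark}[Sampling period]
If $\rho=1-\lambda\Delta t$, $r=r_c\Delta t$, and $\sigma^2=\sigma_c^2\Delta t$, then $\nu_\ell^2\leq(r_c/\sigma_c)^2(2/\lambda+\ell\Delta t)$. With windows of a fixed duration $\ell\Delta t$, the bound~\eqref{eq:main} does not deteriorate as $\Delta t\to0$.
\end{remark}

\begin{remark}[Role of the assumptions]
\label{rem:necessity}
Without contraction, the whole-trajectory bound is attained. For the scalar loop $F(x)=x$, the maneuver $a_k=r$, and a single failure set $\A_N=(c,\infty)$, we have $P_a=g_{r\sqrt N/\sigma}(P_0)$. The same value occurs with contraction and singular noise. In the shift register $x^1_{k+1}=a_k+w_k$, $x^{j+1}_{k+1}=\rho x^j_k$ on $\R^N$, the sum $\sum_k(a_k+w_k)$ is a linear function of $x_N$. Finally, with bounded noise, a failure set just outside the nominal support gives $P_0=0<P_a$.
\end{remark}

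\subsection{Exact Worst Case on Long Missions}
\label{ssec:exact}
Theorem~\ref{thm:main} does not use the fact that a mission that has already failed cannot fail for the first time again. To account for this, we show that an event in the distant past has little effect on Lemma~\ref{lem:window}, in any dimension. In this subsection, $F_k$ and $\A_k$ are deterministic. For an integer $T\geq1$, let
\begin{equation}
    \varepsilon_T:=e^{\nu^2/2}\left(\frac{(r+\bar\sigma)\rho^T}{\sigma(1-\rho)}\right)^{1/2}.
\end{equation}

\begin{lemma}[Forgetting]
\label{lem:forgetting}
Let $k\geq1$, $i:=\max\{k-T,0\}$, $E\in\G_i$, $\phi:\R^n\to[0,1]$, and $\theta:=\E\phi(\xt_k)$. For every maneuver of size $r$,
\begin{equation*}
    \Pr(E)g_{-\nu}(\theta)-\varepsilon_T\leq\E[\phi(x_k)\mathbf 1_E]\leq\Pr(E)g_\nu(\theta)+\varepsilon_T.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\psi$ be as in Lemma~\ref{lem:window} with $\ell=1$. By that lemma,~\eqref{eq:modulus}, and Jensen's inequality, it suffices to show
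\begin{equation}
    \E|\psi(x_i)-\theta|\leq\frac{\rho^T}{\sigma}\cdot\frac{r+\bar\sigma}{1-\rho}.
    \label{eq:forgetting}
\end{equation}
For $i=0$, the left side is zero. Let $i=k-T>0$, and run two nominal loops from $y$ and $y'$ at time $i$ with the same noise. Given $w_i,\ldots,w_{k-2}$, their states at time $k$ are Gaussian with covariance $W$ and with means at distance at most $\rho^T\|y-y'\|_i$. These laws differ by at most $\rho^T\|y-y'\|_i/\sigma$ in total variation, so $\psi$ is $(\rho^T/\sigma)$-Lipschitz.

With common noise, contraction gives $\|x_i-\xt_i\|_i\leq r/(1-\rho)$. The state $\xt_i$ is a Lipschitz function of the standard Gaussian vector $(W^{-1/2}w_j)_{j<i}$, with constant at most $\bar\sigma/(1-\rho)$. By the Gaussian Poincar\'e inequality, the standard deviation of $\psi(\xt_i)$ is at most $\rho^T\bar\sigma/(\sigma(1-\rho))$. Since $\E\psi(\xt_i)=\theta$, the two estimates give~\eqref{eq:forgetting}.
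\end{IEEEproof}

We say that a \emph{failure episode ends at $k$} if the state is in $\A_k$ at time $k$ and outside $\A_j$ for $k<j\leq\min\{k+T,N\}$. Let $\theta_k$ be the probability of this event for the nominal loop.

\begin{proposition}[Risk in terms of nominal episodes]
\label{prop:episodes}
Consider a maneuver of size $r\geq0$.

\emph{(a)} If $P_a<1$, then
\begin{equation*}
    \sum_{k=1}^Ng_{-\nu}(\theta_k)\leq\log\frac1{1-P_a}+\frac{N\varepsilon_T}{1-P_a}.
\end{equation*}

\emph{(b)} If $\omega:=2T\max_kg_\nu(\theta_k)<1$, then
\begin{equation*}
    P_a\leq(1+\omega)\Bigl(1-e^{-\sum_kg_\nu(\theta_k)/(1-\omega)}\Bigr)+N\varepsilon_T.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Let $D_k$ be the event that an episode of $x$ ends at $k$. Let $\phi_k(y)$ be $\mathbf 1\{y\in\A_k\}$ times the probability that the nominal loop from $y$ at time $k$ avoids $\A_j$ for $k<j\leq\min\{k+T,N\}$. Since the maneuver is off after a failure, $\Pr(D_k\mid\G_k)=\phi_k(x_k)$. Also, $\E\phi_k(\xt_k)=\theta_k$.

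For part~(a), let $U_j:=\Pr(\tau>j)$, so that $1-P_a\leq U_j\leq1$ for all integers $j\leq N$. Lemma~\ref{lem:forgetting} with $E=\{\tau>k-T\}$ gives
\begin{equation*}
    g_{-\nu}(\theta_k)\leq\frac{\Pr(D_k\cap\{\tau>k-T\})}{U_{k-T}}+\frac{\varepsilon_T}{1-P_a}.
\end{equation*}
On the event in the numerator, $\tau\leq k\leq\tau+T-1$, so $U_{k-T}\geq U_{\tau-1}$. Two episode ends are more than $T$ steps apart, so this event occurs for at most one $k$. The sum over $k$ of the first terms is therefore at most
\begin{equation*}
    \sum_{j=1}^N\frac{\Pr(\tau=j)}{U_{j-1}}=\sum_{j=1}^N\Bigl(1-\frac{U_j}{U_{j-1}}\Bigr)\leq\log\frac1{U_N}.
\end{equation*}

For part~(b), let $\lambda_k:=g_\nu(\theta_k)$ and $H_k:=\Pr(D_1\cup\cdots\cup D_k)$, with $H_k:=0$ for $k\leq0$. The last visit ends an episode, so $H_N=P_a$. The event that no episode ends by time $k-2T$ belongs to $\G_{\max\{k-T,0\}}$, and Lemma~\ref{lem:forgetting} gives
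\begin{equation*}
    H_k-H_{k-1}\leq(1-H_{k-2T})\lambda_k+\varepsilon_T.
\end{equation*}
Lemma~\ref{lem:window} gives $\Pr(D_j)\leq\lambda_j$, so $H_{k-1}-H_{k-2T}\leq\omega$. Hence $B_k:=1+\omega-H_k$ satisfies $B_k\geq(1-\lambda_k)B_{k-1}-\varepsilon_T$. We iterate from $B_0=1+\omega$ and use $1-\lambda_k\geq e^{-\lambda_k/(1-\omega)}$.
\end{IEEEproof}

Part~(a) remains informative when $P_0$ is close to one, because its left side is at least $Ng_{-\nu}(\sum_k\theta_k/N)$, and $\sum_k\theta_k$ is the mean number of nominal episodes.

The extremal example is scalar. For $\Lambda>0$ and $N>2\Lambda$, define $c_N$ by $\bar\Phi(c_N)=\Lambda/N$, and set
\begin{equation}
    p_N(\Lambda):=Ng_{-\nu}(\Lambda/N)=N\bar\Phi(c_N+\nu).
    \label{eq:pN}
\end{equation}
By~\eqref{eq:asymptotic}, as $N\to\infty$,
\begin{equation}
    p_N(\Lambda)\sim\Lambda\exp\!\bigl(-\nu\sqrt{2\log N}-\nu^2/2\bigr).
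    \label{eq:pN-asymptotic}
\end{equation}

\begin{lemma}[Scalar example]
\label{lem:example}
Let $n=1$, $M_k=1$, $W=\sigma^2$, $F_k(x)=\rho x$, $x_0=0$, and $a_k=r$. With $\varsigma:=\sigma/\sqrt{1-\rho^2}$, let $\A_k=((c_N+\nu)\varsigma,\infty)$ for $k<N$ and $\A_N=\emptyset$. Then $P_0\leq p_N(\Lambda)$ and $\liminf_NP_a\geq1-e^{-\Lambda}$.
\end{lemma}
\begin{IEEEproof}
Each $\xt_k$ is centered Gaussian with variance at most $\varsigma^2$, and a union bound gives the first claim. Let $Y_0\sim\mathcal N(0,1)$ be independent of the noise, and let $Y_{k+1}:=\rho Y_k+w_k/\varsigma$. This sequence is stationary and standard normal with correlations $\rho^j$. Since $r/(1-\rho)=\nu\varsigma$, we have, for $k\leq\tau$,
\begin{equation*}
    x_k/\varsigma=\nu+Y_k-\rho^k(\nu+Y_0).
\end{equation*}
With probability tending to one, the last term is at most $1/N$ in absolute value for all $k\geq\sqrt N$. Hence
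\begin{equation*}
    P_a\geq\Pr\Bigl(\max_{\sqrt N\leq k<N}Y_k>c_N+1/N\Bigr)-o(1).
\end{equation*}
Berman's theorem~\cite[Theorem~4.3.3]{leadbetter1983} states that, for a stationary standard normal sequence with correlations $o(1/\log j)$, the condition $L\bar\Phi(u_L)\to\Lambda$ implies $\Pr(\max_{k\leq L}Y_k\leq u_L)\to e^{-\Lambda}$. Here, the number of terms is $N(1-o(1))$ and $N\bar\Phi(c_N+1/N)\to\Lambda$.
\end{IEEEproof}

\begin{theorem}[Exact worst case]
\label{thm:exact}
Fix $\rho\in(0,1)$, $r>0$, $0<\sigma\leq\bar\sigma$, and $\Lambda>0$. Take suprema over all dimensions, all loops satisfying Assumptions~\ref{ass:contraction} and~\ref{ass:noise}, all failure sets, and all maneuvers of size $r$. Then
\begin{subequations}
\begin{align}
    \lim_{N\to\infty}\sup\{P_a\mid P_0\leq p_N(\Lambda)\}&=1-e^{-\Lambda},
    \label{eq:exact-up}\\
    \lim_{N\to\infty}\sup\{P_0\mid P_a\leq p_N(\Lambda)\}&=1-e^{-\Lambda}.
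    \label{eq:exact-down}
\end{align}
\end{subequations}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:example} gives the lower bound in~\eqref{eq:exact-up}. Taking $F_k(x)=\rho x+r$ and $a_k=-r$ exchanges its two loops and gives the lower bound in~\eqref{eq:exact-down}.

For the upper bounds, write $p:=p_N(\Lambda)$ and take $T:=\lceil6\log N/\log(1/\rho)\rceil$. By~\eqref{eq:pN-asymptotic}, we have $p\to0$, $T\sqrt p\to0$, and $N\varepsilon_T=O(N^{-2})=o(p)$. Suppose that $q_1,\ldots,q_N\geq0$ satisfy $\sum_kq_k\leq(1+o(1))p$. Jensen's inequality, the bound $g_\nu(cq)\leq cg_\nu(q)$ for $c\geq1$, and~\eqref{eq:modulus} give
\begin{equation}
    \sum_kg_\nu(q_k)\leq(1+o(1))\Lambda,\qquad T\max_kg_\nu(q_k)\to0.
    \label{eq:sparse}
\end{equation}

If $P_0\leq p$, then Proposition~\ref{prop:episodes}(a) with $r=0$ shows that~\eqref{eq:sparse} applies to $q_k=\theta_k$. Part~(b) then gives $P_a\leq1-e^{-\Lambda}+o(1)$.

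If $P_a\leq p$, then part~(a) shows that~\eqref{eq:sparse} applies to $q_k=g_{-\nu}(\theta_k)$, for which $g_\nu(q_k)=\theta_k$. Part~(b) with $r=0$ then gives $P_0\leq1-e^{-\Lambda}+o(1)$. All error terms depend only on $N$ and the fixed constants.
\end{IEEEproof}

\begin{remark}[Sharpness]
Theorem~\ref{thm:main} bounds both suprema by $\Lambda$, so its limiting loss is the factor $\Lambda/(1-e^{-\Lambda})=1+O(\Lambda)$. With a constant smaller than $\nu$, the bound would tend to zero by~\eqref{eq:asymptotic}. Thus $\nu$ cannot be reduced on either side of~\eqref{eq:headline}.
\end{remark}

\section{Offline Calibration of the Execution Layer}
\label{sec:calibration}
In this section, we solve part~(ii) of Problem~\ref{prob:main} by taking as failure sets the states at which the model error exceeds its calibrated bound.

\subsection{Calibration Procedure}
Let $\mathcal X_k$ be the certified domains and $\mathcal U$ the input set. For a residual bound $r_u\geq0$, let $\mathcal U_k(x):=\{u\in\mathcal U\mid|u-\ufb_k(x)|\leq r_u\}$. A causal controller is \emph{admissible} if $u_k\in\mathcal U_k(x_k)$ whenever $x_k\in\mathcal X_k$. CS-MPC is admissible when all executed inputs, including the fallbacks, obey the residual bound, as in~\cite[Proposition~5]{nakka2026}.

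\begin{assumption}[Certificate and score]
\label{ass:score}
The inequality of Assumption~\ref{ass:contraction} holds for $x,y\in\mathcal X_k$. A measurable score $s_k(x;\vartheta)$ can be evaluated, it equals $\infty$ for $x\notin\mathcal X_k$, and for $x\in\mathcal X_k$ and $u\in\mathcal U_k(x)$,
\begin{align*}
    \|f(x,u)-F_k(x)\|_{k+1}&\leq L_ur_u,\\
    \|d_k(x,u;\vartheta)\|_{k+1}&\leq s_k(x;\vartheta).
\end{align*}
\end{assumption}

Only the nominal model must contract. When the model discrepancy does not depend on $u$, as for the rover and the asteroid in~\cite{nakka2026}, the score can be its norm plus a bound on the actuator error. Algorithm~\ref{alg:calibration} tests a proposed budget $\bar s$ for the score.

\begin{algorithm}[t]
\caption{Calibration for all admissible controllers}
\label{alg:calibration}
\begin{algorithmic}[1]
\Require Risk $\delta\in(0,1)$, confidence $1-\eta\in(0,1)$, budget $\bar s$
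\State Compute $\nu$ from~\eqref{eq:headline} with $r=L_ur_u+\bar s$
\State $p\gets Ng_{-\nu}(\delta/N)$ and $\Ncal\gets\lceil\log(1/\eta)/p\rceil$
\For{$b=1,\ldots,\Ncal$}
    \State Draw $\vartheta$ from its prior and, independently, run~\eqref{eq:nominal}
    \State $S^{(b)}\gets\max_{0\leq k<N}s_k(\xt_k;\vartheta)$
\EndFor
\State $\hat s\gets\max_bS^{(b)}$
\State \Return $\hat s$ if $\hat s\leq\bar s$; otherwise, reject
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Simultaneous coverage and safety]
\label{thm:calibration}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:score} hold. With probability at least $1-\eta$ over the calibration data, Algorithm~\ref{alg:calibration} either rejects or returns $\hat s$ such that every admissible controller applied to~\eqref{eq:plant} satisfies
\begin{equation}
    \Pr\bigl(s_k(x_k;\vartheta)\leq\hat s,\ k=0,\ldots,N-1\bigr)\geq1-\delta.
    \label{eq:coverage}
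\end{equation}
When~\eqref{eq:coverage} holds, let $\Pr(w_k\notin\mathcal W)\leq\delta_w/N$ and $\mathcal E_k:=\{d\mid\|d\|_{k+1}\leq\hat s\}+\mathcal W$. If a barrier $h$ has $h(x_0,0)\geq0$ and, for some $\alpha\in(0,1]$, every executed input satisfies
\begin{equation}
    \inf_{d\in\mathcal E_k}h(f(x_k,u_k)+d,k+1)\geq(1-\alpha)h(x_k,k),
    \label{eq:dcbf}
\end{equation}
then $\Pr(h(x_k,k)\geq0,\ k=0,\ldots,N)\geq1-\delta-\delta_w$.
\end{theorem}
\begin{IEEEproof}
We start with the tolerance-limit argument of~\cite{wilks1941}. Let $S$ be a fresh copy of $S^{(b)}$, and let $s^\star:=\inf\{t\in[0,\infty]\mid\Pr(S>t)\leq p\}$. Then $\Pr(S>s^\star)\leq p\leq\Pr(S\geq s^\star)$, so $\Pr(\hat s<s^\star)\leq(1-p)^{\Ncal}\leq\eta$. Fix data with $s^\star\leq\hat s\leq\bar s$, and fix an admissible controller.

Given $\vartheta$, let $P_a(\vartheta)$ and $P_0(\vartheta)$ be the probabilities that some score exceeds $\hat s$ along~\eqref{eq:plant} and~\eqref{eq:nominal}. We claim that $P_a(\vartheta)\leq Ng_\nu(P_0(\vartheta)/N)$. If $s_0(x_0;\vartheta)>\hat s$, both probabilities are one and the claim holds. Otherwise, take $\A_k:=\{x\mid s_k(x;\vartheta)>\hat s\}$ for $k<N$ and $\A_N:=\emptyset$. For $k<\min\{\tau,N\}$, we have $x_k\in\mathcal X_k$ and $\|a_k\|_{k+1}\leq L_ur_u+\hat s\leq r$. The maneuver therefore has size $r$, and Theorem~\ref{thm:main} with Remark~\ref{rem:local} proves the claim.

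Since $\E P_0(\vartheta)\leq p$, Jensen's inequality gives $\E P_a(\vartheta)\leq Ng_\nu(p/N)=\delta$, which is~\eqref{eq:coverage}. With probability at least $1-\delta-\delta_w$, we then have $d_k+w_k\in\mathcal E_k$ for all $k$, and~\eqref{eq:dcbf} gives $h(x_k,k)\geq0$ by induction.
\end{IEEEproof}

The event in~\eqref{eq:coverage} includes $x_k\in\mathcal X_k$ for $k<N$, so remaining in the certified domain is part of the conclusion. Feasibility of~\eqref{eq:dcbf} remains a hypothesis, as it is in~\cite{nakka2026}.

\begin{remark}[The correction is necessary]
In Lemma~\ref{lem:example}, let the model error be large on $\A_k$ and zero elsewhere. The radius zero has nominal miscoverage at most $p_N(\Lambda)/N=o(\delta/N)$ per step. Under the maneuver, it is exceeded during the mission with probability at least $1-e^{-\Lambda}-o(1)$, where $\Lambda$ is arbitrary. Thus, for every $r>0$, marginal coverage $1-\delta/N$ on the nominal loop gives no mission-level coverage that is uniform in $N$.
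\end{remark}

\subsection{Lower Bounds on the Calibration Effort}
One could hope to use fewer evaluations by searching for bad states. We show that this does not help in the worst case, even for the nominal model
\begin{equation}
\begin{gathered}
    f(x,u)=\rho x+u,\quad\ufb_k=0,\quad M_k=I,\quad W=\sigma^2I,\\
    \mathcal X_k=\R^n,\quad\mathcal U=\{u\mid|u|\leq r_u\},\quad x_0=0,
\end{gathered}
\label{eq:hard-model}
\end{equation}
with an unknown bounded Borel model error $d(x)$ and the score $s(x)=|d(x)|$. A \emph{procedure} evaluates $s$ at states of its choice, possibly at random and adaptively, and then returns a finite $\hat s$ or rejects. We call it \emph{valid} if it never rejects when $s\equiv\bar s$ and if, for every $d$, with probability at least $1-\eta$ it either rejects or returns $\hat s$ satisfying~\eqref{eq:coverage} for all admissible controllers. Algorithm~\ref{alg:calibration} is valid and makes $N\lceil\log(1/\eta)/p\rceil$ evaluations.

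\begin{theorem}[Optimality of nominal simulation]
\label{thm:lower}
Fix $\rho,\sigma,\delta,\eta$ and $r=r_u+\bar s>0$. Let $p:=p_N(\delta)$ and $\kappa_\delta:=\delta/\log\frac1{1-\delta}$. For the model~\eqref{eq:hard-model}, the following hold as $N\to\infty$.

\emph{(a)} For $n=1$, a valid procedure that evaluates $s$ only along $\Ncal$ independent nominal missions has
\begin{equation*}
    \Ncal\geq(\kappa_\delta-o(1))\log(1/\eta)/p.
\end{equation*}

\emph{(b)} For $n\geq\log^4N$, any valid procedure that makes at most $Q$ evaluations has
\begin{equation*}
    Q\geq(\kappa_\delta-o(1))(1-\eta)N/p.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
We use the standard device of hiding a spherical cap. Fix $\Lambda>\log\frac1{1-\delta}$, and let $b:=c_N+\nu$, with $c_N$ and $\varsigma$ as in Lemma~\ref{lem:example}. For a unit vector $\xi$, let
\begin{equation*}
    \A^\xi:=\{x\mid\xi^\top x>b\varsigma,\ |x|\leq R\varsigma\},
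\end{equation*}
where $R:=\sqrt n+\nu+2\sqrt{\log N}$. Let $d(x):=D\xi$ on $\A^\xi$ and $d(x):=\bar s\xi$ elsewhere.

Under the admissible input $u_k=r_u\xi$, the state agrees with the solution of $y_{k+1}=\rho y_k+r\xi+w_k$, $y_0=0$, until it enters $\A^\xi$. Each $y_k$ is Gaussian with a mean of norm at most $\nu\varsigma$ and a covariance at most $\varsigma^2I$, so Gaussian concentration gives $\Pr(|y_k|>R\varsigma)\leq N^{-2}$. Lemma~\ref{lem:example}, applied to $\xi^\top y_k$, shows that the state enters $\A^\xi$ before time $N$ with probability at least $1-e^{-\Lambda}-o(1)$, uniformly in $n$ and $\xi$. For large $N$, this exceeds $\delta$, so every output $\hat s<D$ violates~\eqref{eq:coverage}.

Run the procedure on the constant score $\bar s$, where it returns a finite value. If none of its evaluation points lies in $\A^\xi$, then it returns the same value for $d$. Validity and $D\to\infty$ give, for the run on the constant score and for every $\xi$,
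\begin{equation}
    \Pr(\text{no evaluation point lies in }\A^\xi)\leq\eta.
    \label{eq:must-hit}
\end{equation}

For part~(a), the left side is at least $(1-p_N(\Lambda))^{\Ncal}$ by Lemma~\ref{lem:example}. Hence $\Ncal\geq(1-o(1))\log(1/\eta)/p_N(\Lambda)$.

For part~(b), take $\xi=Z/|Z|$ with $Z\sim\mathcal N(0,I)$ independent of this run. Any fixed point lies in $\A^\xi$ with probability at most $\Pr(\xi_1>b/R)$. Let $R':=\sqrt{n-1}-2\sqrt{\log N}$. Since $\E|Z|\geq\sqrt{n-1}$, we have $\Pr(|Z|\geq R')\geq1-N^{-2}$. The independence of $|Z|$ and $\xi$ gives
\begin{equation*}
    (1-N^{-2})\Pr(\xi_1>b/R)\leq\bar\Phi(bR'/R).
\end{equation*}
Because $b^2(1-R'/R)=O(n^{-1/2}\log^{3/2}N)\to0$, the right side is $(1+o(1))\bar\Phi(b)=(1+o(1))p_N(\Lambda)/N$. A union bound in~\eqref{eq:must-hit} gives $1-\eta\leq(1+o(1))Qp_N(\Lambda)/N$.

In both parts, $p_N(\Lambda)/p\to\Lambda/\delta$ by~\eqref{eq:pN-asymptotic}, and we let $\Lambda$ decrease to $\log\frac1{1-\delta}$.
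\end{IEEEproof}

\section{Numerical Example}
\label{sec:numerical}
In this section, we evaluate the formulas; no simulation is involved. We take $\rho=15/17$, which corresponds to $\beta\approx0.78$, and $r=\sigma/4$, so that $\nu=1$. Table~\ref{tab:budget} lists the number $\log(1/\eta)/p$ of calibration missions for $\delta=\eta=0.05$ under three transfer arguments. The whole-trajectory bound requires $p=g_{-r\sqrt N/\sigma}(\delta)$. The single-time bound with a union bound requires $p=g_{-\nu}(\delta/N)$. Theorem~\ref{thm:main} allows a value of $p$ that is $N$ times larger than the latter, and the constant in the matching lower bound is $\kappa_\delta\approx0.975$.

\begin{table}[!t]
\centering
\caption{Calibration missions for $\nu=1$ and $\delta=\eta=0.05$.}
\label{tab:budget}
\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\toprule
Transfer argument & $N=10^2$ & $N=10^4$ & $N=10^6$\\
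\midrule
Whole trajectory~\cite{dong2022,kumar2022} & $1.8\times10^5$ & $>10^{156}$ & $>10^{13000}$\\
Single time~\cite{bok2024} & $3.4\times10^5$ & $9.9\times10^7$ & $2.4\times10^{10}$\\
\textbf{Theorem~\ref{thm:main}} & $3.4\times10^3$ & $9.9\times10^3$ & $2.4\times10^4$\\
\bottomrule
\end{tabular}
\end{table}

The budget grows slowly with $N$, but it contains the factor $e^{\nu^2/2}$. It is therefore impractical when the maneuvers are many times larger than the noise. Theorem~\ref{thm:lower} shows that, for long missions in high dimension, this cost can be avoided only with more information about the model error.

\section{Conclusion}
\label{sec:conclusion}
For a contracting loop with nondegenerate Gaussian noise, a causal maneuver of size $r$ moves the normal quantile of the risk per step by at most $\nu$, whatever the failure sets and the dimension. On long missions, a scalar linear loop with a constant maneuver is the exact worst case in both directions. The comparison gives an offline calibration of the CS-MPC execution layer that covers every controller with a given residual bound, at a cost that is optimal in the sense of Theorem~\ref{thm:lower}.

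The comparison can fail for singular or bounded noise (Remark~\ref{rem:necessity}), so it does not cover the quadrotor and stationkeeping noise models of~\cite{nakka2026}. We have not determined the optimal cost of adaptive calibration in a fixed low dimension.

\end{document}
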